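# A short proof of asymptotic normality for nearest neighbor ratio imputation in survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys that ask for the breakdown of a total often receive the total alone. Nearest neighbor ratio imputation fills in the breakdown with the proportions reported by the respondent of closest size. Gao, Thompson, Yang and Kim (2022) state a central limit theorem for the resulting estimator that allows non-negligible sampling fractions. In this article, we give a self-contained proof. Once the sample is sorted by size, a donor $k$ places away from its recipient requires $k$ consecutive nonrespondents. This observation controls both the matching bias and the reuse of donors, and it replaces all calculations with densities and catchment areas. The theorem then follows by comparison with the Horvitz–Thompson estimator. We also make explicit a condition on the design that the original statement leaves tacit, and show by example that some such condition is needed.

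*Keywords:* Central limit theorem, Hot deck imputation, Ranks.

## 1 Introduction

A business survey may ask for total expenses together with their division into payroll, software and other categories. The total is usually available for every sampled firm, while the details are often missing. Nearest neighbor ratio imputation (NNRI) finds the respondent with the closest total and applies its proportions to the total of the nonrespondent. Inference must then deal with two effects: a donor differs slightly in size from its recipient, and one donor may serve several recipients.

The large-sample theory of nearest neighbor imputation has been developed by Chen and Shao (2000), Shao and Wang (2008) and Yang and Kim (2019, 2020). Liu, Li and Wu (2026) study bias and variance in the related two-sample problem. For NNRI, Gao et al. (2022, Theorem 1) give a normal limit whose variance has a sampling part and an imputation part. Their argument derives the limiting density of the rescaled distance to the donor, imports the catchment-area bounds on donor reuse from Abadie and Imbens (2006), and invokes the limit theorem of Yang and Kim (2020).

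In this paper, we use none of these three results. We hold the sizes and the sample fixed, and let only the response indicators vary. Both effects of matching are then bounded by geometric series, and Lindeberg's estimate compares the imputed estimator with its full-response counterpart. We also prove that the relevant conditional variances concentrate around their means, a step that the original argument omits.

Several ingredients are borrowed. The split into sampling error, matching bias and weighted residuals is that of Gao et al. (2022) and Yang and Kim (2020). Ordering a scalar covariate is familiar from Chen and Shao (2000). The residuals are treated conditionally, as in Abadie and Imbens (2006), and combining a conditional limit with a design-based one is a standard device (Chen and Rao, 2007). For matching with independent observations, Chen and Han (2024) proved concentration of the conditional variance by bounding its variance. We follow that strategy with the Efron–Stein inequality, a usual tool for nearest neighbor statistics (e.g., Devroye et al., 2018).

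Section 2 gives the setup, the key lemma and the theorem. Section 3 discusses the condition on the design, and Section 4 concludes. All proofs are in the Supporting Information.

## 2 Basic Setup

### 2.1 Notation and assumptions

The population $\mathcal F_N=\{(x_i,y_i,\delta_i):i\le N\}$ consists of independent draws from a fixed distribution. Here $x_i$ is the total of unit $i$, $y_i$ is any one of its detail items, and $\delta_i$ indicates response. Write $\mathbf x=(x_1,\dots,x_N)$.

Detail items satisfy $0\le y_i\le x_i$. Leaving aside an item that is identically zero, we use only two consequences of this:
$$E\{(y_1/x_1)^2\}<\infty,\qquad \mu=E(y_1)\ne0 .$$

A sample $S$ of size $n$ is drawn, with indicators $I_i$ and weights $w_i=1/P(I_i=1\mid\mathcal F_N)$. We write $\mathrm{var}_p$ for the variance given $\mathcal F_N$. Limits are taken as $n\to\infty$, and $C$ denotes a constant that does not depend on $n$ or $N$. With $T_y=\sum_{i\le N}y_i$, the scaled error of the Horvitz–Thompson (HT) estimator and its design variance are
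$$H_n=\frac{n^{1/2}}N\Big(\sum_{i\in S}w_iy_i-T_y\Big),\qquad v_n=\mathrm{var}_p(H_n).$$
Assumptions 1–3 are those of Gao et al. (2022).

**Assumption 1.** $P(\delta_i=1\mid x_i,y_i)=\pi(x_i)>\epsilon$ almost surely, for a constant $\epsilon>0$.

**Assumption 2.** (i) $C_1\le w_in/N\le C_2$ for positive constants $C_1,C_2$. (ii) $v_n=O_p(1)$, and the law of $H_n/v_n^{1/2}$ given $\mathcal F_N$ converges to $\mathcal N(0,1)$.

The convergence in (ii) need only hold in probability, and only for the item $y$ itself.

### 2.2 Nearest neighbor ratio imputation estimator

The ratio model is
$$y_i=m_i+e_i,\qquad m_i=x_iR(x_i),\qquad E(e_i\mid x_i)=0, \tag{1}$$
and we put $\sigma_e^2(x_i)=E(e_i^2\mid x_i)$.

**Assumption 3.** (i) The support $\mathbb X$ of $x_i$ is a compact interval, on which $x_i$ has a density that is bounded above and away from zero, with a bounded derivative in the interior. (ii) $R$ is Lipschitz on $\mathbb X$.

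For $i,j\in S$, let $d_{ij}=1$ if $i$ is the respondent nearest to $j$ in $x$. Set $d_{ij}=0$ in all other cases. A respondent is thus its own donor. The search may be confined to imputation cells that form a fixed finite partition of $\mathbb X$ into intervals. In a cell with no respondent we impute zero. The NNRI estimator is
$$\widehat T_{y,I}=\sum_{i,j\in S}d_{ij}w_jx_j\frac{y_i}{x_i}=\sum_{i\in S}\delta_iw_i(1+\kappa_i)y_i,\qquad \kappa_i=\sum_{j\in S}\frac{w_jx_j}{w_ix_i}(1-\delta_j)d_{ij}. \tag{2}$$

Call the design *ignorable* if, given $\mathbf x$, the sample $S$ is independent of $(y_i,\delta_i)_{i\le N}$. Let $K_i=\sum_jd_{ij}$ count the uses of unit $i$, and let $r_i$ be the rank of $x_i$ in the sample.

**Lemma 1.** *Under Assumptions 1 and 3(i), every ignorable design satisfies*
$$P(d_{ij}=1\mid\mathbf x,S)\le(1-\epsilon)^{|r_i-r_j|},\qquad i,j\in S. \tag{3}$$
*Consequently,*
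$$E(K_i^8\mid\mathbf x,S)\le CI_i, \tag{4}$$
*and for each Lipschitz function $\psi$ on $\mathbb X$,*
$$E\sum_{j\in S}\Big|\sum_id_{ij}\psi(x_i)-\psi(x_j)\Big|\le C_\psi. \tag{5}$$

To state the theorem, define
$$V_n^m=\frac n{N^2}\mathrm{var}_p\Big(\sum_{i\in S}w_im_i\Big),\qquad V_n^e=\frac n{N^2}\sum_{i=1}^N\{I_iw_i\delta_i(1+\kappa_i)-1\}^2\sigma_e^2(x_i).$$
Let $V_n^0$ be the value of $V_n^e$ under full response, so that $W_n=V_n^e-V_n^0$ is the change in variance due to imputation. We say that a sequence $X_n$ *concentrates* if $X_n-EX_n\to0$ in probability.

Gao et al. (2022) do not say how the sample may depend on the population. Their proof treats the sampled $x_i$ as independent draws from the population density, and the $e_i$ as centered given the sample. Case (i) below makes that setting explicit. The other two cases allow the design to depend on $\mathbf x$.

**Assumption 4.** One of the following holds.

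(i) $S$ is independent of $\mathcal F_N$.

(ii) $S$ is a stratified simple random sample, and the strata form a fixed finite partition of $\mathbb X$ into intervals of positive length. The stratum sample sizes $n_h$ are functions of the stratum population sizes, and $n_h=\nu_h+O_p(n^{1/2})$ for nonrandom integers $\nu_h$ that sum to $n$.

(iii) The design is ignorable, and $v_n$ and $W_n$ concentrate.

**Theorem 1.** *Let Assumptions 1–4 and model (1) hold. Let $V^m=\lim EV_n^m$ and $V^e=\lim EV_n^e$, these finite limits being presumed to exist as in the original statement. Then*
$$n^{1/2}N^{-1}(\widehat T_{y,I}-T_y)\to\mathcal N(0,V^m+V^e)$$
*in distribution. If $n/N\to0$, then*
$$V^e=\lim\frac n{N^2}\sum_{i=1}^NE\big[I_i\delta_i\{w_i(1+\kappa_i)\}^2\sigma_e^2(x_i)\big]. \tag{6}$$

The idea of the proof is brief. By (5), the matching bias is negligible. By (4), the weighted residuals are conditionally close to normal. The NNRI and HT errors therefore behave like one and the same sampling error plus normal noise, with variance $V_n^e$ in the first case and $V_n^0$ in the second. Their characteristic functions differ asymptotically by the factor $\exp(-t^2EW_n/2)$, and the HT error is asymptotically normal by assumption.

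## 3 Sampling Designs

In the first two cases of Assumption 4, concentration is automatic.

**Lemma 2.** *Under the other hypotheses of Theorem 1, each of Assumptions 4(i) and 4(ii) implies Assumption 4(iii).*

Assumption 4 cannot simply be deleted. In the two examples below, $x_i$ is uniform on $[1,2]$, the ratio $y_i/x_i$ is an independent Bernoulli$(1/2)$ variable, $n$ is a multiple of four, and $N=n^2$. The population is divided into two halves, and a simple random sample is drawn from each. Assumptions 1–3 hold, with 2(ii) supplied by the central limit theorem for simple random sampling (Hájek, 1960).

**Example 1 (A design that is not ignorable).** Let $\pi\equiv1/2$. Sort the units by $y_i/x_i$, breaking ties by label. Draw $n/4$ units from the lower half and $3n/4$ from the upper half. Given the ratios and $S$, the pairs $(x_i,\delta_i)$ are still independent and identically distributed. All other sampled units are therefore equally likely to be a given recipient's donor, and the mean imputed ratio tends to $3/4$. Hence
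$$E(\widehat T_{y,I}/N)\to\tfrac32\big(\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac34\big)=\tfrac{15}{16},\qquad E(T_y/N)=\tfrac34 .$$
Both variables are bounded, so the estimator is inconsistent.

**Example 2 (An ignorable design without concentration).** Let $\pi\equiv1$, and form the halves by label. Use sample sizes $(n/2,n/2)$ if $x_1<3/2$, and $(n/4,3n/4)$ otherwise. The limits $V^m$ and $V^e$ exist. However, the scaled error converges to an equal mixture of $\mathcal N(0,v)$ and $\mathcal N(0,4v/3)$, where $v=\mathrm{var}(y_1)$. This law is not normal.

## 4 Concluding remarks

Inequality (3) holds for every configuration of distinct sizes, which is why the density of the matching variable never enters the proof. From Assumption 3(i) we need only that the $x_i$ are bounded and have no atoms, and that any strata have positive probability. The support may contain zero, because we work with the residuals of the ratios. No smoothness of $\sigma_e^2$ and no moment beyond the second is required.

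The condition $\mu\neq0$ is used only under Assumption 4(i), to show that $N^{-1}\sum_{i\in S}w_i\to1$ in probability. It can be dropped when this is known, as it is if Assumption 2(ii) is also granted for the constant variable.

The argument relies on the order of the real line, so it does not cover several matching variables. For size-dependent designs outside Assumption 4(ii), concentration has to be checked for the design at hand.

---

# Supporting Information

All designs below are ignorable. By Assumption 1, given $(\mathbf x,S)$ the $2N$ variables $y_i,\delta_i$ are then independent, and each has its conditional law given $x_i$.

## S.1 Proof of Lemma 1

Condition on $(\mathbf x,S)$, relabel the sample so that $x_1<\dots<x_n$, and put $\rho=1-\epsilon$.

Suppose that $d_{ij}=1$ with $i\ne j$. Then $j$ is a nonrespondent. So is every unit between $i$ and $j$, since it lies in the same cell and is nearer to $j$ than $i$ is. These $|i-j|$ independent events each have probability at most $\rho$, which proves (3).

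Minkowski's inequality now gives (4):
$$\|K_i\|_8\le\sum_j\|d_{ij}\|_8\le\sum_j\rho^{|i-j|/8}\le\frac2{1-\rho^{1/8}}.$$

The sum $\sum_i(x_{i+k}-x_i)$ counts each gap between adjacent sample points at most $k$ times. With $|\mathbb X|$ the length of the support,
$$E\sum_{i,j}d_{ij}|x_i-x_j|\le2\sum_{k\ge1}\rho^k\sum_{i\le n-k}(x_{i+k}-x_i)\le2|\mathbb X|\sum_{k\ge1}k\rho^k .$$
This bounds the contribution to (5) of all units that have a donor. A cell with $k$ sampled units has no respondent with probability at most $\rho^k$, so it adds at most $k\rho^k\sup|\psi|$, which is bounded in $k$. ∎

## S.2 Proof of Theorem 1

We use Lindeberg's estimate in the following form. Let $\ell(z)=\min(z^2,|z|^3)$. For independent centered variables $\xi_i$ with finite variances $s_i^2$,
$$\Big|E\exp\Big(\mathrm it\sum\xi_i\Big)-\exp\Big(-\frac{t^2}2\sum s_i^2\Big)\Big|\le C_t\sum E\ell(\xi_i). \tag{S.1}$$
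To see this, compare the two products factor by factor. By Taylor's formula, their $i$th factors differ from $1-t^2s_i^2/2$ by at most $C_tE\ell(\xi_i)$ and $C_t\ell(s_i)$, respectively. Moreover, $E\ell(\xi_i)\ge\min(1,s_i/2)E(\xi_i^2;|\xi_i|>s_i/2)\ge\frac38\ell(s_i)$.

**Decomposition.** Put $f=n/N$, $a_i=fw_i\in[C_1,C_2]$, $u_i=e_i/x_i$ and $\tau(x_i)=E(u_i^2\mid x_i)$. Since $R$ is bounded, $Eu_1^2<\infty$. Let
$$g_i=\sum_jd_{ij}a_jx_j=fx_iI_iw_i\delta_i(1+\kappa_i),\qquad c_i=g_i-fx_i .$$
Substituting $y_i/x_i=R(x_i)+u_i$ in (2) gives
$$Z_n:=\frac{n^{1/2}}N(\widehat T_{y,I}-T_y)=A_n+B_n+n^{-1/2}\sum_{i=1}^Nc_iu_i,$$
where
$$A_n=n^{-1/2}\sum_{i=1}^N(I_ia_i-f)m_i,\qquad B_n=n^{-1/2}\sum_{j\in S}a_jx_j\Big\{\sum_id_{ij}R(x_i)-R(x_j)\Big\}.$$
By (5), $E|B_n|\le Cn^{-1/2}$.

Note that $V_n^e=n^{-1}\sum_ic_i^2\tau(x_i)$ and $|c_i|\le C(K_i+f)$. Since $K_i$ is an integer and $E(I_i\mid\mathbf x)\le f/C_1$, (4) gives $E\{(K_i+f)^p\mid\mathbf x\}\le Cf$ for $1\le p\le8$. Hence, for every integrable $\psi$,
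$$\frac1n\sum_{i=1}^NE\{(K_i+f)^p|\psi(x_i)|\}\le CE|\psi(x_1)|. \tag{S.2}$$

The expression under the limit in (6) is $E\{n^{-1}\sum_ig_i^2\tau(x_i)\}$. As $|c_i^2-g_i^2|\le Cf(K_i+f)$, (S.2) shows that it differs from $EV_n^e$ by $O(f)$. This proves (6).

**The residuals.** Given $\mathbf x$, $S$ and all $\delta_i$, the quantities $A_n$ and $c_i$ are fixed, and the $u_i$ are independent and centered. Apply (S.1) conditionally, with $\xi_i=n^{-1/2}c_iu_i$. We have
$$\ell(\xi_i)\le n^{-1}(c_i^2+|c_i|^3)\,u_i^2\min(1,n^{-1/2}|u_i|).$$
By (S.2), the expected error is at most $C_tE\{u_1^2\min(1,n^{-1/2}|u_1|)\}$, which tends to zero by dominated convergence. Therefore
$$E\exp(\mathrm itZ_n)=E\exp(\mathrm itA_n-t^2V_n^e/2)+o(1). \tag{S.3}$$

Full response is the special case $\pi\equiv1$. There $Z_n$ becomes $H_n$, $B_n$ vanishes, and $A_n$ is unchanged. Thus
$$E\exp(\mathrm itH_n)=E\exp(\mathrm itA_n-t^2V_n^0/2)+o(1). \tag{S.4}$$
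Both $H_n$ and $A_n$ have design mean zero, so second moments in the same decomposition give
$$Ev_n=EH_n^2=EV_n^m+EV_n^0. \tag{S.5}$$
By (S.2) and the finiteness of $V^m$, the sequences $Ev_n$ and $EW_n$ are bounded. Concentration has not been used so far.

**Comparison.** By Lemma 2, $v_n$ and $W_n$ concentrate in every case of Assumption 4. Hence $V_n^e=V_n^0+EW_n+o_p(1)$, and (S.3) and (S.4) yield
$$E\exp(\mathrm itZ_n)=\exp(-t^2EW_n/2)\,E\exp(\mathrm itH_n)+o(1).$$
Assumption 2(ii) and Slutsky's theorem give $E\exp(\mathrm itH_n)=\exp(-t^2Ev_n/2)+o(1)$. Finally, by (S.5),
$$Ev_n+EW_n=EV_n^m+EV_n^e\to V^m+V^e .$$
The theorem follows from Lévy's continuity theorem. ∎

## S.3 Proof of Lemma 2

Both designs are ignorable, so Lemma 1, (S.2) and (S.5) are available. We use the fact that a uniformly integrable sequence concentrates if it differs from a sequence of constants by $o_p(1)$.

**Reduction to pairs sharing a donor.** The variable $W_n$ is linear in $\tau$. By (S.2), replacing $\tau$ with $\tilde\tau$ changes $W_n$ in $L^1$ by at most $CE|\tau(x_1)-\tilde\tau(x_1)|$, uniformly in $n$. Lipschitz functions are dense in $L^1$, so in treating $W_n$ we may take $\tau$ to be Lipschitz. Now
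$$nW_n=\sum_{i\in S}(g_i^2-2fx_ig_i)\tau(x_i)-\sum_{j\in S}(a_j^2-2fa_j)x_j^2\tau(x_j).$$
Expand $g_i$ and $g_i^2$, and apply (5) to $\tau(x)$ and $x\tau(x)$. Up to a remainder bounded in $L^1$, only the cross terms of $g_i^2$ survive. That is, $E|W_n-U_n|\le C/n$, where
$$U_n=\frac1n\sum_{i\in S}\theta_i,\qquad\theta_i=\tau(x_i)\sum_{j\ne k}d_{ij}d_{ik}a_ja_kx_jx_k .$$
Since $|\theta_i|\le CK_i^2$, (4) gives $E(U_n^2\mid\mathbf x,S)\le C$. It thus suffices to show that $U_n$ is within $o_p(1)$ of a sequence of constants.

Inserting or deleting one unit changes at most three of the $\theta_i$: its own, and those of the nearest respondent on each side. Also, $K_*=\max_iK_i$ satisfies $E(K_*^8\mid\mathbf x,S)\le Cn$ by (4).

For a square-integrable function $U$ of independent variables, the Efron–Stein inequality states that $\mathrm{var}(U)\le\frac12\sum_jE(U-U^{(j)})^2$, where $U^{(j)}$ uses an independent copy of the $j$th variable (Efron and Stein, 1981; Steele, 1986). So whenever the $n$ sampled pairs $(x_j,\delta_j)$ are independent and the $a_j$ are bounded constants,
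$$\mathrm{var}(U_n)\le Cn^{-1}EK_*^4\le Cn^{-1/2}. \tag{S.6}$$

**Case (i): concentration of $W_n$.** The weights are nonrandom, and (S.6) applies given $S$. By exchangeability of the sampled pairs, $E(U_n\mid S)=\beta_nq_n$ for a nonrandom $\beta_n$, where
$$q_n=n^{-2}\sum_{j,k\in S,\ j\ne k}a_ja_k=(\widehat N/N)^2+O(n^{-1}),\qquad\widehat N=\sum_{j\in S}w_j .$$
The $\beta_n$ are bounded, because $|E(U_n\mid S)|\le C$ and $q_n\ge C_1^2/2$. By (S.5), the variable $E(H_n\mid S)=\mu n^{1/2}(\widehat N/N-1)$ is bounded in $L^2$. As $\mu\ne0$, we obtain $q_n\to1$ in probability, and so $U_n=\beta_n+o_p(1)$.

**Case (i): concentration of $v_n$.** This step concerns the full-response estimator alone. It is needed only because Assumption 2(ii) does not stipulate that $v_n$ has a nonrandom limit.

If $y_1$ is constant, then $v_n$ is nonrandom. Otherwise, rescale so that $\mathrm{var}(y_1)=1$. Define vectors $\xi$ and $b$ by $\xi_i=y_i-\mu$ and $b_i=n^{-1/2}(I_ia_i-f)$, and let $\Delta=E(bb^\top)$. Then
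$$H_n=\mu b^\top\mathbf 1+b^\top\xi,\qquad v_n=y^\top\Delta y,\qquad\Delta_{ii}\le C_2/N,\qquad\|b\|\le L:=(C_2^2+1)^{1/2}.$$
Also $E(\mu b^\top\mathbf 1)^2=\mu^2\mathbf 1^\top\Delta\mathbf 1\le C$, as just noted. Write
$$v_n-Ev_n=2\mu\mathbf 1^\top\Delta\xi+\sum_{i\ne j}\Delta_{ij}\xi_i\xi_j+\sum_i\Delta_{ii}(\xi_i^2-1).$$
The last sum is $o_p(1)$ by the weak law of large numbers with weights $O(1/N)$. Let $\lambda_n$ be the largest eigenvalue of $\Delta$. The first two terms are centered, with variances at most $4\lambda_n\mu^2\mathbf 1^\top\Delta\mathbf 1$ and $2\lambda_n\mathrm{tr}\,\Delta$. Both are $O(\lambda_n)$, so it remains to show that $\lambda_n\to0$.

Suppose that $\lambda_n\ge\gamma^2$ along a subsequence, with $\gamma>0$. Choose a corresponding unit eigenvector $\varphi$ with $\mu\varphi^\top\mathbf 1\ge0$. Since $\lambda_n\varphi_i^2\le\Delta_{ii}$, we have $\max_i|\varphi_i|\to0$, and (S.1) gives $\varphi^\top\xi\to\mathcal N(0,1)$. Let $\Psi$ be the standard normal upper tail, and fix $M>0$. On the event $G=\{\varphi^\top\xi>M\}$ we have $v_n\ge\lambda_n(\varphi^\top y)^2\ge\gamma^2M^2$. As $G$ is determined by $\mathcal F_N$, Assumption 2(ii) gives
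$$\liminf P(G,\ H_n>3LM)\ge\Psi(M)\Psi(3L/\gamma).$$

On the other hand, $H_n>3LM$ requires $\mu b^\top\mathbf 1>LM$ or $b^\top\xi>2LM$. The first event is independent of $G$ and has probability at most $C/M^2$. For the second, apply (S.1) given $b$, using $\max_i|b_i|\le Cn^{-1/2}$. It shows that every limit law of $b^\top\xi$ is a mixture of centered normal laws with variances at most $L^2$. Hence
$$\limsup P(G,\ H_n>3LM)\le C\Psi(M)/M^2+\Psi(2M).$$
Dividing both bounds by $\Psi(M)$ and letting $M\to\infty$ gives $\Psi(3L/\gamma)\le0$, a contradiction.

**Case (ii).** Let $P_h>0$ be the probability of stratum $h$, $N_h$ its population size, and $s_h^2$ its finite population variance of $y$. On this stratum, $a_i$ equals $a_{(h)}=nN_h/(Nn_h)$. By Assumption 2(i), $\nu_h/n$ is eventually bounded away from zero. Thus $a_{(h)}=a_h^*+o_p(1)$ for the bounded constants $a_h^*=nP_h/\nu_h$. The design variance
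$$v_n=\sum_h(N_h/N)(a_{(h)}-f)s_h^2$$
is within $o_p(1)$ of constants by the law of large numbers. It is at most $CN^{-1}\sum_iy_i^2$, so it is uniformly integrable and concentrates.

For $U_n$, realize the sampled pairs of stratum $h$ as the first $n_h$ terms of a sequence of independent draws from that stratum. These sequences are independent of each other and of the $N_h$. Let $U_n^*$ be computed from the first $\nu_h$ terms, with weights $a_h^*$. The proof of Lemma 1 applies to this sample too, so $\mathrm{var}(U_n^*)\to0$ by (S.6).

We pass from $U_n$ to $U_n^*$ in two moves. Changing the weights costs $o_p(1)\,n^{-1}\sum_iK_i^2=o_p(1)$. Inserting or deleting $O_p(n^{1/2})$ units then changes $O_p(n^{1/2})$ of the $\theta_i$, and $\max_i|\theta_i|\le CK_*^2=O_p(n^{1/4})$ in both samples. This costs $O_p(n^{-1/4})$. Hence $U_n=EU_n^*+o_p(1)$, and $W_n$ concentrates. ∎
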